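\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Rps}{R_{\mathrm{ps}}}
\newcommand{\Rob}{R_{\mathrm{obl}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Minimax Regret in Switching Multi-armed Bandit Problems:\\ Exact Rates and the Leading Constant for Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a switching bandit problem, a learner with $K$ arms and $T$ rounds competes with the best sequence of arms that has $S$ constant segments. The classical upper bounds exceed the lower bound $\sqrt{SKT}$ by the square root of a logarithm. We close this gap for all $T\ge SK$. The minimax regret is $\Theta(\sqrt{SKT})$ for piecewise stationary rewards and for oblivious adversaries. For adaptive adversaries and $S\ge2$, it is $\Theta(\sqrt{SKT\log(eT/(SK))})$. We also find the leading constant for piecewise stationary rewards with many arms, many changes and small gaps, where the minimax regret is $(1+o(1))\sqrt{SKT/2}$. The logarithm is removed by screening each arm with a randomly started threshold test that serves all gap sizes at once.
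\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. When the benchmark is the best single arm, the minimax regret has order $\sqrt{KT}$ \citep{acfs,ab}. In advertising, pricing and recommendation, however, the best arm changes over time. The usual benchmark is then the best sequence of arms with at most $S$ constant segments, and the shortfall is called the {\it switching regret}.

\citet{acfs} showed that their algorithm Exp3.S has switching regret $O(\sqrt{SKT\log(KT)})$. Concatenating $S$ hard stationary problems gives the lower bound $\Omega(\sqrt{SKT})$. \citet{ab} removed the logarithm for a single segment, but their switching bound retains it. To our knowledge the gap has remained open, even for two arms whose reward distributions change once. It also stands in the way of a finer question: what is the leading constant of the minimax regret when the number of arms is large?

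The logarithm is the cost of recovering an arm that has been written off. Exponential weights must raise a polynomially small probability to a constant, and each doubling costs the same regret. Methods based on change detection do not know the size of the next change, so they maintain tests at logarithmically many scales.

Our approach is to stop sampling a poor arm and to reopen it at random times. A reopened arm is sampled until its cumulative advantage over a reference level falls below a threshold. Such a test has a bounded cost whatever the quality of the arm. If the arm is better than the reference, the test succeeds with probability proportional to its advantage. Small improvements are therefore found slowly and large ones quickly, and the reward missed in the meantime does not depend on the scale.

\smallskip
\noindent\textbf{Contributions.} We prove three results, with $S$ and $T$ known to the learner.
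\begin{enumerate}
\item[1)] A two-stage algorithm has switching regret at most $25\sqrt{SKT}$ against every oblivious adversary. This determines the minimax rate for oblivious adversaries and for piecewise stationary bandits.
\item[2)] For piecewise stationary bandits with many arms, many changes and small gaps, the minimax regret is $(1+o(1))\sqrt{SKT/2}$. With unrestricted gaps and $SK\ll T\le SK^{3/2}$, we place the constant between $1/\sqrt2$ and $1$.
\item[3)] Against adaptive adversaries, the minimax rate is $\sqrt{SKT\log(eT/(SK))}$ for $S\ge2$. Thus no analysis that also covers adaptive adversaries can remove the logarithm.
\end{enumerate}

\subsection{Related Work}

\noindent\textbf{Switching bandits.} The benchmark comes from the full-information work of \citet{hw}. For piecewise stationary rewards, \citet{gm} prove an $\Omega(\sqrt T)$ lower bound by hiding a change in a rarely sampled arm. Our sharp lower bound refines that argument. \citet{ago} and \citet{sk} revisit discarded arms at random times and at multiple scales. Their algorithms, unlike ours, do not need $S$. Table~\ref{tab:lit} compares the guarantees.

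\begin{table}[h]
\centering\small
\begin{tabular}{|lccc|}
\hline
\textbf{Article}&\textbf{Rewards}&\textbf{Uses $S$}&\textbf{Regret$/\sqrt{SKT}$}\\ \hline
\citet{acfs}&oblivious&yes&$O(\sqrt{\log(KT)})$\\
\citet{ab}&adaptive&yes&$O(\sqrt{\log(KT/S)})$\\
\citet{ago}&piecewise stationary&no&$O(\sqrt{\log T})$\\
\citet{sk}&stochastic&no&polylogarithmic\\ \hline
Theorem \ref{thm:rate}&oblivious&yes&$\Theta(1)$\\
Theorem \ref{thm:const}&piecewise stationary, small gaps&yes&$1/\sqrt2+o(1)$\\
Theorem \ref{thm:adapt}&adaptive&yes&$\Theta(\sqrt{\log(eT/(SK))})$\\ \hline
\end{tabular}
\caption{Bounds on the switching regret.}\label{tab:lit}
\end{table}

\noindent\textbf{Leading constants.} For a single segment, \citet{zl} obtain the upper bound $(1+o(1))\sqrt{2KT}$. For PAC identification of a best arm among many, \citet{hks} find the leading constant within the class of elimination algorithms. We know of no earlier exact constant for the minimax switching regret.

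\noindent\textbf{Single-arm rules.} One-sided cumulative sum tests go back to \citet{page}, and our counting argument uses classical ladder epochs \citep{feller}. In Bayesian best arm identification, \citet{cao} screen arms with {\it peer-independent} threshold rules and pass the survivors to a second stage. Our first algorithm has this structure. Its second stage is a form of the log-barrier method \citep{foster}. Replacing a shared sampling constraint by a price is due to \citet{whittle}. We compute the price from a queue and use the quadratic drift argument of \citet{neely}.

\section{Single-arm Tests and the Induced Algorithms}

\subsection{Problem Setup}

Let $K\ge2$, $S\ge1$ and $T\ge SK$. In round $t$ the environment fixes $x_t\in[0,1]^K$. The learner pulls an arm $I_t$ and observes $x_t(I_t)$. The regret is
\[
\max_{i_1,\dots,i_T}\ \E\sum_{t=1}^T\{x_t(i_t)-x_t(I_t)\},
\]
where the maximum is over sequences with at most $S$ constant segments. We consider its minimax value over three classes of environments.
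\begin{itemize}
\item $\Rps(D)$, {\it piecewise stationary} rewards. Rewards are independent across rounds, and their laws are constant on each of at most $S$ intervals. In every round, any two means differ by at most $D\in(0,1]$.
\item $\Rob$, an {\it oblivious} adversary. The table $(x_t)_{t\le T}$ is chosen before play.
\item $\Rad$, an {\it adaptive} adversary. The law of $x_t$ may depend on earlier pulls and rewards.
\end{itemize}
Thus $\Rps(D)\le\Rob\le\Rad$. In the first class, the benchmark is the best mean in every round. We write $\nu=\sqrt{SK/T}$, so that $\nu T=SK/\nu=\sqrt{SKT}$. Logarithms are natural.

\subsection{A Relaxation to Single-arm Tests}

A {\it test at level $c\ge0$ with credit $y\ge0$} gives one arm an account with initial balance $y$. It pulls the arm repeatedly and adds each reward minus $c$ to the account. It stops when the balance is negative or when $n$ pulls have been made. A test that makes $n$ pulls is {\it complete}.

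The following informal calculation explains the design. The proofs do not rely on it. Let $m$ be the mean of the best arm currently known, and take $c\ge m$. A test of an arm with mean $\mu_i<c$ lasts about $y/(c-\mu_i)$ rounds and loses about $y$ relative to the level. A test of an arm with mean $c+g$ is complete with probability at least about $8yg$, when $yg$ is small.

Suppose we test uniformly random arms at a cost of $v$ per round. A better arm is then found at rate $8vg/K$. Until that happens we miss a reward of $K/(8v)$, whatever the value of $g$. Over $S$ segments the regret is
\begin{equation}\label{eq:balance}
vT+\frac{SK}{8v},\qquad\text{with minimum value }\sqrt{SKT/2}.
\end{equation}
The tests interact only because a round contains one pull. On average, this requires
\[
\frac vK\sum_{i=1}^K\frac1{c-\mu_i}\le1 .
\]
The difference $c-m$ acts as the multiplier of this constraint. If the constraint is slack, then $c=m$ and the spare rounds go to the known arm. If it binds, there are no spare rounds. In both cases the learner earns $c-v$ per round.

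\subsection{A Two-stage Algorithm for Arbitrary Rewards}

For arbitrary rewards there is no fixed level to estimate, so we compare each arm with a {\it pool} $\cP$ of arms. Each $j\in\cP$ has a score $u(j)>0$, and $\sum_{j\in\cP}1/u(j)=1$. To {\it normalize} the pool, we add to all its scores the unique common shift that keeps them positive and restores this equation. To {\it rebalance} it, we normalize, evict all arms with $u(j)>26K$, and normalize again. A normalized pool has an arm with score at most $K$, so the pool never becomes empty.

\begin{algorithm}[H]
\caption{Screening and pooling, with parameter $\eta\in(0,1/2]$}\label{alg:pool}
\begin{algorithmic}[1]
\STATE Set $b=8/\eta$, $\cP=\{1,\dots,K\}$ and $u(j)=K$ for all $j$. No test is open.
\FOR{$t=1$ to $T$}
\STATE Draw $J_t\in\cP$ with probabilities $1/u(j)$.
\STATE Independently, make the round a {\it pool round} with probability $1/2$, and each of the {\it slots} $(i,+),(i,-)$, $1\le i\le K$, with probability $1/(4K)$.
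\IF{this is a pool round}
\STATE Pull $J_t$, multiply $u(J_t)$ by $1-\eta x_t(J_t)$, and rebalance.
\ELSE
\STATE Let $i$ own the slot. If $i\notin\cP$ and $i$ has no open test, then with probability $\eta$ open one with balance $0$.
\IF{$i$ has an open test}
\STATE In slot $(i,+)$, pull $i$ and add $x_t(i)$ to the balance. In slot $(i,-)$, pull $J_t$ and subtract $x_t(J_t)$.
\STATE If the balance is negative, close the test. If it is at least $b$, close the test, {\it admit} $i$ to $\cP$ with $u(i)=K$, and rebalance.
\ELSE
\STATE Pull $J_t$ and discard the observation.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The observations in unused slots are discarded on purpose. This ensures that the tests of an arm have no effect on the pool or on any other test until the arm is admitted.

\subsection{A Priced Algorithm for Many Arms}

Algorithm~\ref{alg:price} attains \eqref{eq:balance} for piecewise stationary rewards. It gives each test a time allowance, records the accumulated overrun $Q_k$, and uses $\kappa Q_k$ as the multiplier. Its fixed parameters are
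\begin{equation}\label{eq:par}
\epsilon=\frac1{\log K},\qquad n=\left\lceil\frac1{\epsilon^4\nu^2}\right\rceil,\qquad
M=n\left\lceil\frac{D^2}{\epsilon^2\nu^2}\right\rceil,\qquad \kappa=\frac{\epsilon\nu}{n}.
\end{equation}

\begin{algorithm}[H]
\caption{Priced screening, with parameters $v>0$ and $y\ge0$}\label{alg:price}
\begin{algorithmic}[1]
\STATE Choose any arm as the {\it incumbent}. Repeat the following {\it block} until round $T$.
\STATE Pull the incumbent $n$ times, and let $\widehat m$ be the sample mean. Set $Q_1=0$.
\FOR{cycles $k=1,2,\dots$, while the block has used fewer than $M$ rounds}
\STATE Set $c_k=\widehat m+\kappa Q_k$ and $L_k=\lceil(y+c_k)/v\rceil$.
\STATE Test a uniformly random arm at level $c_k$ with credit $y$. Let $N_k\le n$ be the number of pulls.
\STATE Pull the incumbent $F_k=(L_k-N_k-Q_k)_+$ times. Set $Q_{k+1}=(Q_k+N_k-L_k)_+$.
\ENDFOR
\STATE Among the complete tests of the block, if any, take the one with the largest sample mean. If this mean exceeds $\widehat m+2\epsilon\nu$, make its arm the incumbent.
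\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\subsection{Minimax Rate for Oblivious Adversaries}

\begin{theorem}\label{thm:rate}
Algorithm~\ref{alg:pool} with $\eta=\min\{8\nu,1/2\}$ has regret at most $25\sqrt{SKT}$ against every oblivious adversary. Consequently, for an absolute constant $c>0$,
\[
c\sqrt{SKT}\le\Rps(1)\le\Rob\le25\sqrt{SKT}.
\]
\end{theorem}

Appendix~\ref{app:rate} proves the bound $98SK/\eta+\eta T+\eta T/2$. The three terms pay for recovering the benchmark arm in each segment, for noise in the pool, and for opening tests. For stochastic rewards, $S$ only needs to count the intervals on which the best arm is constant. The means may vary freely within these intervals.

\subsection{Leading Constant for Many Arms}

\begin{theorem}\label{thm:const}
Consider a sequence of problems with $S\to\infty$, $K\to\infty$ and $D/\nu\to\infty$.
\begin{enumerate}
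\item[(a)] $\Rps(D)\ge(1-o(1))\sqrt{SKT/2}$, and Bernoulli rewards suffice.
\item[(b)] If $D/\nu\le K^{1/4}$ and $D\to0$, then
\[
\Rps(D)=(1+o(1))\sqrt{SKT/2}.
\]
Algorithm~\ref{alg:price} attains this value with $v=\nu/\sqrt8$ and $y=D^{-1/2}$.
\item[(c)] If only $D/\nu\le K^{1/4}$ is assumed, Algorithm~\ref{alg:price} with $v=\nu/2$ and $y=0$ has regret at most $(1+o(1))\sqrt{SKT}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:const}. The quantity $\nu$ is the gap that can be resolved when a segment of average length is shared among all arms. Part (b) allows gaps on any scale up to $D\gg\nu$, and the means may move across all of $[0,1]$. An admissible $D$ exists whenever $S$, $K$ and $T/(SK)$ tend to infinity. Taking $D=1$ in (a) and (c) gives the bounds for unrestricted gaps when $SK\ll T\le SK^{3/2}$.

\subsection{Minimax Rate for Adaptive Adversaries}

\begin{theorem}\label{thm:adapt}
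There are absolute constants $c,C>0$ such that, for all $S\ge2$,
\[
c\sqrt{SKT\log\frac{eT}{SK}}\le\Rad\le C\sqrt{SKT\log\frac{eT}{SK}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. The adversary shrinks the gap of an arm as evidence in its favor accumulates, so the learner pays for false alarms at every scale. An oblivious adversary cannot do this, because it does not know when a test was opened. For $S=1$ the two minimax values have the same order. One switch is enough to make their ratio unbounded.

\section{Conclusion}

We have determined the minimax switching regret up to absolute constants for piecewise stationary, oblivious and adaptive environments. A logarithmic factor appears only in the last case. With many arms and small gaps, priced single-arm tests are optimal up to a factor $1+o(1)$.

Three questions remain. First, we have not found the exact constant for unrestricted gaps, where a single pull is informative and the overshoot of a test matters. Second, the condition $D/\nu\le K^{1/4}$ comes from using one block length, and we do not know whether it is needed. Finally, our algorithms use $S$. We do not know whether the rate $\sqrt{SKT}$ can be attained without it for piecewise stationary rewards.

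\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Fix the reward table, conditioning on it if it is random. Let $\cP_t$ be the pool at the start of round $t$, and let $p_t$ be the conditional law of $J_t$. Put
\[
r_t(i)=x_t(i)-\langle p_t,x_t\rangle .
\]
For an interval $\mathcal I$ of rounds, let $A(\mathcal I)$ count all admissions in $\mathcal I$, and let $A_i(\mathcal I)$ count those of arm $i$. We bound separately the advantage of an arm outside the pool, its advantage inside the pool, and the cost of the tests.

\begin{lemma}\label{lem:out}
For every arm $i$ and interval $\mathcal I$,
\[
\E\sum_{t\in\mathcal I}r_t(i)\ind{i\notin\cP_t}\le\frac{38K}{\eta}\{1+\E A_i(\mathcal I)\}.
\]
\end{lemma}

\begin{proof}
The rounds of $\mathcal I$ with $i\notin\cP_t$ form at most $1+A_i(\mathcal I)$ maximal periods. Whether a period starts in round $s$ is determined before that round. It therefore suffices to bound the expected sum over one period by $38K/\eta$, given the history before its first round $s$. Let $\tau$ be its last round. This is the next admission of $i$ or the end of $\mathcal I$, whichever comes first.

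Draw all remaining randomness in advance: the round types, the uniform variables that generate $J_t$, and an opening coin for each arm and round. Consider an auxiliary run from round $s$ with the same randomness, in which all tests of $i$ are suppressed. A slot of $i$ changes nothing except the test of $i$, unless $i$ is admitted. Since the reward table is fixed, the two runs have the same $p_t$ and $J_t$ for $s\le t\le\tau$. In the auxiliary run, define
\[
\xi_t=x_t(i)\ind{\text{round $t$ is }(i,+)}-x_t(J_t)\ind{\text{round $t$ is }(i,-)},\qquad W_t=\sum_{t'=s}^t\xi_{t'},
\]
with $W_{s-1}=0$. The path $W$ is independent of the opening coins of $i$. On the event $\{t\le\tau\}$, which is determined before round $t$, the conditional mean of $\xi_t$ is $r_t(i)/(4K)$. Hence
\begin{equation}\label{eq:W}
\E\sum_{t=s}^{\tau}r_t(i)=4K\,\E W_\tau .
\end{equation}

Now condition on the whole path $W$. We claim that for each integer $k\ge1$,
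\begin{equation}\label{eq:tail}
\Prob(W_\tau\ge b+k+1\mid W)\le(1-\eta)^k .
\end{equation}
Let $t_k$ be the first round with $W_t\ge b+k$. If there is none, the claim is trivial. For $1\le j\le k$, let $s_j$ be the last round $t\in[s,t_k]$ with $W_{t-1}<j$. Then
\[
W_{s_j-1}<j\le W_t\qquad\text{for all }s_j\le t\le t_k .
\]
In particular $\xi_{s_j}>0$, so $s_j$ is a slot of $i$. Steps are at most $1$, so $\lfloor W_{s_j}\rfloor=j$ and the rounds $s_1,\dots,s_k$ are distinct.

Suppose that the opening coin of $i$ succeeds in some round $s_j$, and that $\tau\ge s_j$. Then a test of $i$, new or old, is open in that round and has a nonnegative balance before the pull. Until admission, its balance after round $t\in[s_j,t_k]$ is at least $W_t-W_{s_j-1}>0$. At $t_k$ this lower bound exceeds $b$. Thus a success of any of the $k$ coins implies $\tau\le t_k$, and hence $W_\tau<b+k+1$. This proves \eqref{eq:tail}.

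Summing the tail bound gives $\E W_\tau\le b+1+1/\eta\le9.5/\eta$. The lemma follows from \eqref{eq:W}.
\end{proof}

\begin{lemma}\label{lem:in}
For every arm $i$ and interval $\mathcal I$,
\[
\E\sum_{t\in\mathcal I}r_t(i)\ind{i\in\cP_t}\le\frac{60K}{\eta}-\frac{38K}{\eta}\E A_i(\mathcal I)+\eta|\mathcal I|+b\,\E A(\mathcal I).
\]
\end{lemma}

\begin{proof}
The first shift in a rebalancing is less than $K$, because some normalized score is at most $K$. The second shift is nonpositive. Scores are therefore at most $26K$ between rounds and at most $27K$ at all times. Define
\[
\Phi=\sum_{j\in\cP}\log\frac{27K}{u(j)}\ge0 .
\]
For a normalized pool, Jensen's inequality gives $\Phi\le|\cP|\log(27K/|\cP|)\le K\log27\le4K$. The potential changes as follows.
\begin{itemize}
\item Multiplying a score by $1-\eta x$ raises $\Phi$ by $-\log(1-\eta x)\le\eta x+\eta^2$.
\item An admission raises $\Phi$ by $\log27\le4$. An eviction does not raise it.
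\item Normalizing to scores $u'(j)=u(j)+\lambda$ changes $\Phi$ by $\sum_j\log(1-\lambda/u'(j))\le-\lambda$.
\end{itemize}
By the last item, normalization never raises $u(i)+\Phi$.

Let $\Psi=u(i)+\Phi$ if $i\in\cP$, and $\Psi=26K$ otherwise. Its value $\Psi_t$ at the start of round $t$ lies in $[0,30K]$. Evicting $i$ does not raise $\Psi$, since then $u(i)>26K$. So if $i\in\cP_t$,
\[
\Psi_{t+1}-\Psi_t\le\ind{\text{pool round}}\left(-\eta x_t(i)\frac{\ind{J_t=i}}{p_t(i)}+\eta x_t(J_t)+\eta^2\right)+4A(\{t\}).
\]
The first term on the right has conditional mean $-\eta r_t(i)/2+\eta^2/2$.

If $i\notin\cP_t$, then $\Psi$ changes only if $i$ is admitted. In that case $\Psi_{t+1}\le K+4K+4\le7K$, a decrease of at least $19K$. Summing over $\mathcal I$ gives
\[
-30K\le-\frac\eta2\,\E\sum_{t\in\mathcal I}r_t(i)\ind{i\in\cP_t}+\frac{\eta^2|\mathcal I|}2+4\E A(\mathcal I)-19K\,\E A_i(\mathcal I).
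\]
Multiply by $2/\eta$ and recall that $b=8/\eta$.
\end{proof}

\begin{lemma}\label{lem:cost}
$\E\sum_{t=1}^T\{\langle p_t,x_t\rangle-x_t(I_t)\}\le\eta T/2-b\,\E A([1,T])$.
\end{lemma}

\begin{proof}
Given the past, let $\pi_i\in\{0,\eta,1\}$ be the probability that $i$ has an open test at the time of the pull, if round $t$ is a slot of $i$. It does not depend on the sign of the slot. Both $x_t(I_t)-\langle p_t,x_t\rangle$ and the amount added to the accounts in round $t$ have conditional mean $\sum_i\pi_ir_t(i)/(4K)$.

The total amount added is the sum of the last balances of all tests. Each of these is at least $-1$, and at least $b$ if the test led to an admission. The expected number of tests is at most $\eta T/2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
Apply Lemmas~\ref{lem:out} and~\ref{lem:in} to each segment of a benchmark sequence. The terms in $A_i$ cancel. After adding Lemma~\ref{lem:cost}, the terms in $A$ cancel as well. The regret is thus at most $98SK/\eta+3\eta T/2$. If $8\nu\le1/2$, this equals $24.25\sqrt{SKT}$. Otherwise the regret is at most $T\le16\sqrt{SKT}$.

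For the lower bound, the proof of Theorem 5.1 in \citet{acfs} gives a prior on stationary Bernoulli bandits under which every learner has regret $\Omega(\sqrt{KH})$ in $H\ge K$ rounds. Use independent draws from this prior on $S$ intervals of length $H=\lfloor T/S\rfloor$. \qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

We first record the properties of one test.

\begin{lemma}\label{lem:test}
Run a test at level $c$ with credit $y$ on i.i.d.\ rewards in $[0,1]$ with mean $\mu$. Let $N$ be its length.
\begin{enumerate}
\item[(i)] $(c-\mu)\E N\le y+c$.
\item[(ii)] If $g=\mu-c>0$, the test is complete with probability at least $\max\{1-e^{-8yg},\ g/(1-c)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_j$ be the sum of the first $j$ rewards minus $jc$. The last balance $y+W_N$ is at least $-c$, so (i) follows from Wald's identity.

By Hoeffding's lemma, $e^{-8gW_j}$ is a supermartingale. The maximal inequality gives $\Prob(\inf_jW_j<-y)\le e^{-8yg}$, which is the first bound in (ii).

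For the second bound, note that the running maximum of $W$ rises by at most $1-c$ at a time. By time reversal, it rises at step $j$ with probability $\Prob(W_1,\dots,W_j>0)$. Therefore
\[
lg\le\E\max_{0\le j\le l}W_j\le(1-c)\sum_{j=1}^l\Prob(W_1,\dots,W_j>0).
\]
Dividing by $l$ and letting $l\to\infty$ gives $\Prob(W_j>0\text{ for all }j\ge1)\ge g/(1-c)$.
\end{proof}

\noindent\textbf{Proof of parts (b) and (c).}
For large $K$, the choices \eqref{eq:par} and the bounds $\nu\le D\le\min\{1,K^{1/4}\nu\}$ give
\begin{equation}\label{eq:small}
nD\le\epsilon\nu M,\qquad D^2/\kappa\le\epsilon\nu M,\qquad MD=O(K^{3/4}\epsilon^{-6}/\nu)=o(K/\nu).
\end{equation}
At the start of a cycle $Q_k\le M$. Since $y\le1/\nu$, we get $L_k\le1+(y+1+\kappa M)/v=O(1/(\epsilon\nu^2))$, so $L_k\le n$ for large $K$. A cycle therefore lasts at most $\max\{N_k,L_k\}\le n$ rounds, and a full block lasts between $M$ and $2M$ rounds. Also,
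\begin{equation}\label{eq:flow}
N_k+F_k=L_k+Q_{k+1}-Q_k,
\end{equation}
so $\sum_kL_k$ is at most the length of the block.

\smallskip
\noindent{\it Step 1: exceptional blocks.}
Call a block {\it interior} if the $2M$ rounds from its start lie in one stationary segment. This is determined when the block starts. At most $2S$ blocks are not interior. Their regret is at most $4SMD=o(\nu T)$.

Call an interior block {\it good} if, over every $n$ consecutive rounds in it, the average of the rewards minus their means lies in $[-\epsilon\nu,\epsilon\nu]$. Every such window lies in one of $2M/n$ fixed windows of length at most $2n$. Apply the maximal Azuma--Hoeffding inequality to each fixed window, with deviation $\epsilon\nu n/2$. Given the past, the block fails to be good with probability at most
\[
(4M/n)\exp(-\epsilon^2\nu^2n/4)\le(4M/n)\exp(-\tfrac14\log^2K)\le K^{-2}.
\]
There are at most $T/M\le T\nu^2=SK$ interior blocks. In expectation, at most $S/K$ of them are not good.

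Call an interior block {\it accurate} if $\widehat m$ is within $\epsilon\nu$ of the mean of the incumbent. This is determined before its first cycle. Good blocks are accurate, so the interior blocks that are not accurate have expected regret at most $2MDS/K=o(\nu T)$.

\smallskip
\noindent{\it Step 2: the regret of an accurate block.}
Condition on the history up to the first cycle. Let $\mu^*$ be the best mean, and put
\[
G=\mu^*-\widehat m\le2D,\qquad Z_k=L_k(\mu^*-c_k)_+ .
\]
By Lemma~\ref{lem:test}(i), the conditional expected regret of test $k$ is at most that of $N_k(G-\kappa Q_k)+vL_k$. Each pull of the incumbent costs at most $G+\epsilon\nu$. Let $Q$ be the overrun at the end of the block. By \eqref{eq:flow},
\begin{equation}\label{eq:block}
\sum_k\{N_k(G-\kappa Q_k)+F_kG\}=\sum_kL_k(\mu^*-c_k)+GQ-\kappa\sum_kQ_k(N_k-L_k).
\end{equation}
Squaring the recursion for $Q_k$ and summing gives
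\[
Q^2\le2\sum_kQ_k(N_k-L_k)+\sum_k(N_k-L_k)^2 ,
\]
and the last sum is at most $n\sum_k(N_k+L_k)\le4nM$. Hence the last two terms of \eqref{eq:block} total at most
\[
GQ-\kappa Q^2/2+2\kappa nM\le2D^2/\kappa+2\epsilon\nu M\le4\epsilon\nu M .
\]
The first $n$ pulls of the block cost at most $nD\le\epsilon\nu M$. Summing over blocks and using Step 1, the total regret is at most
\begin{equation}\label{eq:mid}
vT+\E\sum Z_k+o(\nu T),
\end{equation}
where the sum is over all cycles of accurate blocks.

\smallskip
\noindent{\it Step 3: the reward missed before a discovery.}
Fix an optimal arm in each segment. Let $q_k$ be the probability, given the past, that cycle $k$ makes a complete test of that arm. We claim that $Z_k\le Bq_k$ in accurate blocks, where
\[
B=(1+2\sqrt D)(1+16\sqrt D)\frac K{8v}\ \text{ in (b)},\qquad B=(1+v)^2\frac K{4v}\ \text{ in (c)}.
\]
We may assume that $g=\mu^*-c_k\in(0,2D]$, so that $c_k<1$. In (b), we have $L_k\le(y+2)/v$, and Lemma~\ref{lem:test}(ii) gives
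\[
Kq_k\ge1-e^{-8yg}\ge\frac{8yg}{1+8yg}\ge\frac{8yg}{1+16\sqrt D}.
\]
In (c), we have $L_k\le(c_k+v)/v$, $Kq_k\ge g/(1-c_k)$ and $(c_k+v)(1-c_k)\le(1+v)^2/4$. This proves the claim.

Call a cycle of an accurate block {\it pending} if $G>5\epsilon\nu$ and no earlier cycle of the block made a complete test of the optimal arm. This is determined before the cycle. A pending cycle that makes such a test is a {\it discovery}. Let $U$ be the number of discoveries. The sum in \eqref{eq:mid} has three parts.
\begin{itemize}
\item Pending cycles contribute at most $B\,\E U$, by the claim.
\item Cycles that follow a discovery in the same block contribute at most $4MD\,\E U$.
\item Blocks with $G\le5\epsilon\nu$ contribute at most $5\epsilon\nu T$.
\end{itemize}

In a good block, the replacement rule cannot lower the mean of the incumbent. If the block also contains a complete test of the optimal arm, the next incumbent has mean at least $\mu^*-4\epsilon\nu$. An accurate block with such an incumbent has $G\le5\epsilon\nu$. So for two successive discoveries in one segment, either the block of the first or a block between them is not good. It follows that $\E U\le S+S/K$.

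By \eqref{eq:small} and \eqref{eq:mid}, the regret is at most $vT+SB+o(\nu T)$. This is $(1+o(1))\sqrt{SKT/2}$ in (b). It is $(1+o(1))\sqrt{SKT}$ in (c), because $\nu\to0$. \qed

\medskip
\noindent\textbf{Proof of part (a).}
Fix $\theta\in(0,1/2)$. Let $r=\lceil1/\theta\rceil$ and $\Delta_0=2^{-r}\sqrt{\nu D}$. Then $\Delta_0/\nu\to\infty$, $2^r\Delta_0\le D$ and $2^r\Delta_0\to0$. Divide time into $\lfloor T/H\rfloor$ stages of length
\[
H=\left\lceil\frac{\theta T}{(1-2\theta)S}\right\rceil,\qquad\text{and let }H'=H-\lfloor\theta H\rfloor .
\]

\noindent{\it Step 1: the prior.}
Initially arm $1$ has mean $1/2+\Delta_0$. All other arms are {\it plain}, meaning that they have mean $1/2$. Suppose a stage begins with best mean $1/2+\Delta$. With probability $1-\theta$, nothing changes. With probability $\theta$ there is a {\it jump}: a uniformly random plain arm $i$ takes the mean $1/2+2\Delta$, starting from a round $\tau$ that is uniform among the first $H'$ rounds of the stage. After every $r$th jump, the initial means are restored at the end of the stage.

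A stage is {\it live} if fewer than $\lfloor(1-\theta)S\rfloor$ jumps precede it. We allow jumps only in live stages. The number of segments is then at most $1+(1+\theta)(1-\theta)S\le S$ for large $S$, and all gaps are at most $D$. Without the restriction, the number of jumps would be binomial with mean at most $(1-2\theta)S$. By Chebyshev's inequality, the expected number of live stages is $(1-o(1))T/H$.

\smallskip
\noindent{\it Step 2: one live stage.}
Condition on everything before the stage. There are $K'\ge K-r$ plain arms. Let $\Prob_0$ be the law without a jump, and let $\Prob_{i,\tau}$ be the law with the jump $(i,\tau)$. Let $N$ be the expected number of pulls of plain arms under $\Prob_0$. The regret under $\Prob_0$ is at least $w=\Delta N$.

Write $\kl$ for the Bernoulli relative entropy, and let $d=\kl(1/2,1/2+2\Delta)=(8+o(1))\Delta^2$. For $0\le l\le\lfloor\theta H\rfloor$, the chain rule and data processing give
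\[
\kl\big(\Prob_0(I_{\tau+l}\ne i),\ \Prob_{i,\tau}(I_{\tau+l}\ne i)\big)\le d\sum_{t=\tau}^{\tau+l-1}\Prob_0(I_t=i).
\]
Let $a_l$ and $q_l$ be the averages of the two probabilities on the left over $(i,\tau)$. Then $a_l\ge1-1/K'$. Each round occurs in the sum for at most $l$ values of $\tau$, so joint convexity gives
\[
\kl(a_l,q_l)\le\frac{dlN}{K'H'} .
\]
Moreover $\kl(a,q)\ge a\log(1/q)-h(a)$, where $h$ is the binary entropy, and $h(a_l)=o(1)$. Uniformly in $l$ and in the learner, we obtain
\[
q_l\ge(1-o(1))e^{-\alpha l},\qquad \alpha=\frac{dN}{(K'-1)H'}\le\frac{(8+o(1))\Delta w}{(1-\theta)KH}.
\]
After a jump, each pull of an arm other than $i$ costs at least $\Delta$. Using $(1-e^{-z})/z\ge1/(1+z)$, the average regret given a jump is at least
\[
\Delta\sum_lq_l\ge\frac{(1-o(1))\Delta}{\alpha+1/(\theta H)}\ge(1-o(1))\frac{(1-\theta)KH}{8(w+w_0)},\qquad w_0=\frac K{8\theta\Delta_0}.
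\]
By the inequality of arithmetic and geometric means, the expected regret of the stage is at least
\[
(1-\theta)w+(1-o(1))\frac{\theta(1-\theta)KH}{8(w+w_0)}\ge(1-o(1))(1-\theta)\sqrt{\theta KH/2}-w_0 .
\]

\noindent{\it Step 3: summation.}
For fixed $\theta$, the quantity $\sqrt{\theta KH}$ has order $K/\nu$, whereas $w_0=o(K/\nu)$. Rounds outside live stages have nonnegative regret. The Bayes regret is therefore at least
\[
(1-o(1))(1-\theta)\sqrt{(1-2\theta)SKT/2}.
\]
Letting $\theta\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

\noindent\textbf{Proof of the lower bound.}
By Theorem~\ref{thm:rate}, we may assume that $T/(SK)\ge e^{48}$. Use $\lfloor S/2\rfloor$ phases of length $H=\lfloor T/\lfloor S/2\rfloor\rfloor\ge T/S$, and give zero rewards in any remaining rounds. Put
\[
k=K-1,\qquad a=\sqrt{kH\log(H/k)},\qquad \ell=\log(H/a)\ge\tfrac14\log(H/k)\ge12 .
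\]

In each phase, arm $K$ always pays $1/2$. Independently across phases, we draw one of the following hypotheses. With probability $1/2$, all other arms are {\it off} throughout the phase. Call this law $\Prob_0$. Otherwise, a uniform arm $i\le k$ is {\it on} from a uniform round $\tau\le H$ onwards. Call this law $\Prob_{i,\tau}$. The benchmark plays arm $i$ while it is on, and arm $K$ at all other times. It has at most $S$ segments and is fixed once the hypotheses are drawn.

Arm $i\le k$ is Bernoulli with mean $1/2+g_t(i)$ when on and $1/2-g_t(i)$ when off, where
\[
g_t(i)=\frac{a}{4(a+Y_t(i))},\qquad Y_1(i)=1,\qquad Y_{t+1}(i)=Y_t(i)\Lambda_t(i)+1 .
\]
If $I_t=i$, then $\Lambda_t(i)$ is the likelihood ratio of the observed reward under on versus off. Otherwise $\Lambda_t(i)=1$. Thus $Y_t(i)$ is the Shiryaev--Roberts statistic \citep{shiryaev}. It is the sum over $\tau\le t$ of the likelihood ratios of $\Prob_{i,\tau}$ to $\Prob_0$ before the reward of round $t$, and $\E_0Y_t(i)=t$.

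The benchmark arm has the highest conditional mean in every round. By a change of measure, the Bayes regret of a phase is at least $\frac12\sum_{i\le k}(C_i+C_i')$, where
\[
C_i=\E_0\sum_{t=1}^Hg_t(i)\ind{I_t=i},\qquad C_i'=\frac1{kH}\,\E_0\sum_{t=1}^HY_t(i)g_t(i)\ind{I_t\ne i}.
\]
We show that $C_i+C_i'\ge a/(512k)$ for each $i$. From now on we omit $i$ from $Y_t$, $g_t$ and $\Lambda_t$.

If $a<Y_t\le8H$, then both $g_t$ and $Y_tg_t/(kH)$ are at least $a/(64kH)$. The claim therefore holds if $\sum_t\Prob_0(a<Y_t\le8H)\ge H/8$. Otherwise, Markov's inequality gives $\sum_t\Prob_0(Y_t>a)\le H/4$. Since
\[
\log(1+Y/a)\le\log2+\ell\,\ind{Y>a}+Y/H,
\]
we then have
\begin{equation}\label{eq:inflow}
\sum_{t=1}^H\E_0\log(1+Y_t/a)\le H\ell/4+2H .
\end{equation}

Let $\psi(Y)=(a+Y)\log(1+Y/a)-Y$, so that $\psi'(Y)=\log(1+Y/a)$ and $\psi''(Y)=1/(a+Y)$. When arm $i$ is pulled under $\Prob_0$, the ratio $\Lambda_t$ lies in $[1/3,3]$, has mean $1$, and has variance $16g_t^2/(1-4g_t^2)\le22g_t^2$. By Taylor's theorem, the conditional mean of $\psi(Y_t\Lambda_t)-\psi(Y_t)$ is at most
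\[
\frac12\cdot\frac3{a+Y_t}\cdot22g_t^2Y_t^2\le9ag_t .
\]
By convexity, adding $1$ then raises $\psi$ by at most $\psi'(Y_{t+1})$. Jensen's inequality and \eqref{eq:inflow} give
\[
H\ell-H\le\psi(H)\le\E_0\psi(Y_H)\le9aC_i+H\ell/4+2H .
\]
Since $\ell\ge12$, it follows that $C_i\ge H\ell/(18a)\ge a/(72k)$. This proves the claim.

The Bayes regret over all phases is at least $\lfloor S/2\rfloor a/1024$, which has the required order. Some fixed sequence of hypotheses gives at least this regret.

\medskip
\noindent\textbf{Proof of the upper bound.}
We use mirror descent \citep[Chapter 28]{ls} on the set $\Omega$ of distributions with $p(i)\ge\nu/K$ for all $i$. The regularizer is $\sum_if(p(i))$, where
\[
f'(z)=K\log\frac z{z+1/K},\qquad f''(z)=\frac1{z(z+1/K)} .
\]
Let $\mathcal B$ be its Bregman divergence. On $[\nu/K,1]$ we have $-K\log(1+1/\nu)\le f'<0$. Hence, for $w,p\in\Omega$,
\[
\mathcal B(w,p)\le\sum_i\{f'(w(i))-f'(p(i))\}\{w(i)-p(i)\}\le2K\log(1+1/\nu).
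\]

Start from the uniform distribution. Draw $I_t\sim p_t$, set $z_t(i)=(1-x_t(i))\ind{I_t=i}/p_t(i)$, and let $p_{t+1}$ minimize $\eta\langle z_t,p\rangle+\mathcal B(p,p_t)$ over $\Omega$. For $w\in\Omega$, first-order optimality and the three-point identity give
\[
\eta\langle z_t,p_t-w\rangle\le\mathcal B(w,p_t)-\mathcal B(w,p_{t+1})+\big\{\eta\langle z_t,p_t-p_{t+1}\rangle-\mathcal B(p_{t+1},p_t)\big\}.
\]
Because $z_t\ge0$, only coordinates with $p_{t+1}(i)<p_t(i)$ contribute positively to the braces. Since $f''$ is decreasing, the braces are at most $\frac{\eta^2}2\sum_iz_t(i)^2/f''(p_t(i))$. The conditional mean of this bound is at most $\frac{\eta^2}2\sum_i(p_t(i)+1/K)=\eta^2$.

On a segment with benchmark arm $i$, let $w$ mix the point mass at $i$ with the uniform distribution, with weights $1-\nu$ and $\nu$. The loss estimates $z_t$ are conditionally unbiased even when the adversary is adaptive. Summing over the segments, the regret is at most
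\[
\nu T+\eta T+\frac{2SK\log(1+1/\nu)}{\eta}.
\]
Taking $\eta=\nu\sqrt{2\log(1+1/\nu)}$ completes the proof. \qed

\end{document}
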